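# Learning While Scheduling under Capacity Slack Alone: Minimax Regret for Every Job Size Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual queueing bandits, a scheduler learns logistic service rates from the jobs it serves, and its queue length at round $t$ is compared with that of an oracle. The oracle is stable under capacity slack, a first moment condition on job sizes. Known bounds on the regret need much more. They assume bounded features and a known bound on the parameter norm, and they exclude heavy-tailed workloads. We give an anytime algorithm, PACE, whose regret tends to zero on every instance with capacity slack. We then determine the minimax regret separately for each job size distribution on $[2,\infty)$, at every time past an explicit threshold, up to factors polynomial in the number of servers and in $\log t$. PACE attains this rate without knowing the distribution. For sizes with tail index $\alpha$, feature dimension $d$ and slack $\epsilon$, the rate is $\epsilon^{-1}(d/t)^{1-1/\alpha}$ for $1<\alpha\le2$ and $\epsilon^{-2+1/(\alpha-1)}(d/t)^{1/2}$ for $\alpha\ge2$. Heavy tails thus slow the decay of regret in time but reduce its sensitivity to load.

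## 1 Introduction

Job sizes in computing systems often span many orders of magnitude, and a few large jobs can carry much of the load (Harchol-Balter, 2013). Scheduling matters most for such workloads. They are also the hardest to learn, because the jobs on which an error is most expensive are the ones seen least often.

Contextual queueing bandits (CQB) model this learning problem. The probability that a server completes a job is an unknown logistic function of job-server features. Bae, Kang and Lee (2026) introduce the model and prove queue length regret $\widetilde O(t^{-1/4})$, and Bae, Son and Lee (2026) obtain this rate without a known horizon. Bae and Lee (2026a) reach $\widetilde O(t^{-1/2})$ for a known horizon. Bae and Lee (2026b) obtain that rate with an anytime algorithm, WISE. They also weaken the stability assumption to *capacity slack*, which asks only that the mean incoming work per round be $1-\epsilon$ for some $\epsilon>0$.

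Capacity slack permits arbitrarily large jobs, but the existing theory has three limitations in this respect. First, it assumes features of norm at most one and a parameter of norm at most a known $S$, so all sizes are bounded. Second, the bound for WISE contains a factor of at least $e^{5S}$, however rare the slow jobs are. Third, the lower bound $\Omega(\epsilon^{-2}t^{-1/2})$ of Bae and Lee (2026b) uses identical jobs, so it does not say what learning costs for a given mix of sizes.

We address all three. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polynomial in the number of servers $K$ and in $\log t$.

- We propose PACE (Predicted sizes with Age-based Correction and Exploration), which takes only the feature map as input. Its regret tends to zero on every instance with capacity slack, even if features are unbounded and sizes have no moment beyond the first (Corollary 3).
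- We bound its regret by an explicit functional $\Psi_t$ of the size distribution (Theorem 2). The bound involves no norm, no logistic curvature and no minimum service rate.
- For every size distribution on $[2,\infty)$, we show that no algorithm improves on $\Psi_t$ by more than the hidden factors, even if it knows the distribution (Theorem 4).
- For power-law sizes, we find the exponents of $t$ and $\epsilon$ (Corollary 5). The rate $t^{-1/2}$ fails below tail index two. The exponent of $1/\epsilon$ takes every value between one and two.

The analysis has two main ideas. First, we replace total workload, whose mean can diverge, by workloads at each priority level. This assigns a price to a learning error on a job of each size. Second, we explore each job at a rate set by how rare its predicted size is. This one rule is nearly optimal for every admissible price function, so the algorithm never needs the prices.

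## 2 Problem Setting

### 2.1 Queueing System and Queue Length Regret

The queue is empty in round $1$, and $Q(t)$ is its length at the start of round $t$. In each round the learner may make one *attempt*, choosing a waiting job with context $x$ and a server $k\in[K]$. The job departs with probability
$$p(x,k)=\mu(\phi(x,k)^\top\theta^*),\qquad \mu(u)=1/(1+e^{-u}).$$
The measurable map $\phi:\mathcal X\times[K]\to\mathbb R^d$ is known and $\theta^*\in\mathbb R^d$ is unknown. After the attempt, independently of the past, a job arrives with probability $\lambda\in(0,1)$ and has context $X\sim\mathcal D$. Job $i$ is the arrival of round $i$, if there is one.

The *size* of a job is $s(x)=1/\max_kp(x,k)$, its expected number of attempts on a best server. The oracle serves a job of smallest size on a best server, breaking ties by arrival time. With $Q^*(t)$ its queue length, the regret is
$$R_t=\mathbb E[Q(t)-Q^*(t)].$$
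The oracle is optimal at every time, so $R_t\ge0$ (Lemma 10).

### 2.2 Capacity Slack

For a quantity $f$ attached to a job, write $\langle f\rangle=\lambda\mathbb E[f]$ for the mean amount arriving per round.

**Assumption 1 (Capacity slack).** $\epsilon:=1-\langle s\rangle>0$.

This is our only assumption. We describe the size distribution by
$$\epsilon(y)=1-\langle s\mathbf 1\{s\le y\}\rangle,\qquad M(y)=\langle(s\wedge y)^2\rangle .$$

Heavy tails arise from ordinary features. Since $s=1+\exp(-\max_k\phi^\top\theta^*)$, a best logit with an exponential lower tail gives sizes with a power-law tail.

## 3 Challenges and Main Ideas

### 3.1 Total Workload under Heavy Tails

Bae and Lee (2026b) show that total workload has bounded increments and negative drift, so the queue empties frequently. If $\mathbb Es^2=\infty$, even the oracle's expected workload tends to infinity, although its expected queue length stays bounded. One large job can keep the queue nonempty for a constant fraction of the elapsed time. A learner that mistakes this job for a small one makes all other jobs wait.

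### 3.2 Workloads at Each Priority Level

Let $r_i$ be the number of attempts that job $i$ still needs on a best server. Service is memoryless, so
$$\mathbb EQ(t)=\mathbb E\sum_i\frac{r_i}{s_i}=\int_1^\infty\mathbb E\Big[\sum_{i:s_i\le y}r_i\Big]\frac{dy}{y^2}.\tag{1}$$
This is a case of the work integral identity of Scully, Grosof and Harchol-Balter (2020). Each inner workload has finite variance. A wasted attempt affects level $y$ for about
$$\Gamma(y)=M(y)/\epsilon(y)^2$$
rounds. This suggests pricing a constant relative error on a job of size $y$ at
$$\psi(y)=\frac y\epsilon+y\int_y^\infty\Gamma(u)\,\frac{du}{u^2}.\tag{2}$$

### 3.3 Exploration under Unknown Prices

The function $\psi$ is unknown, but it is nondecreasing and $\psi(y)/y$ is nonincreasing. If about $N$ past jobs had predicted size at least that of a new job, we explore the new job at rate about $\sqrt{d/N}$. We prove that the resulting prediction error contracts from epoch to epoch, simultaneously for all prices with these two properties. Errors are measured relative to the job's best service probability. We never estimate $\theta^*$ in norm, so no curvature constant appears.

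Large jobs create one more difficulty: they finish late, so their data are censored, and early mistakes can overload the queue. A catch-up rule guarantees enough completed jobs for learning. With high probability it is inactive near the time at which regret is measured.

## 4 Algorithm

Fix a sufficiently large absolute constant $C_0$. Epoch $m\ge0$ consists of rounds $[2^m,2^{m+1})$. Set
$$\Lambda_m=C_0(K+m),\qquad v_m=d\Lambda_m^{10}2^{-m},\qquad n_m=\lceil2^m/(400\Lambda_m)\rceil .$$
*Batch $m$* consists of the jobs arriving in the first $n_m$ rounds of epoch $m$. Every job arriving in epoch $m$ follows *plan $m$* until it departs.

**Algorithm 1 (PACE).**

1. *Estimation.* For $m\ge3$, compute plan $m$ at the start of round $2^{m-1}$. Choose $\hat\theta\in\mathbb Q^d$ whose log-likelihood on all past attempts is within $1$ of the supremum. Set
$$\hat p(x,k)=2^{-m}\lceil2^m\mu(\phi(x,k)^\top\hat\theta)\rceil,\qquad \hat s(x)=1/\max_k\hat p(x,k),$$
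$$\hat\lambda(y)=n_{m-3}^{-1}\,\#\{\text{jobs in batch }m-3\text{ with }\hat s\ge y\}.$$
For $m\le2$, take $\hat p\equiv1$ and $\hat\lambda\equiv0$.

2. *Trust.* Let $\hat z=\max\{y\ge1:\hat\lambda(y)\ge v_m\}$, or $0$ if there is no such $y$. A job is *trusted* if $\hat s(x)\le\hat z$. The plan passes the *load test* if $\int_0^{\hat z}\hat\lambda(y)dy\le12$. Set $\ell(x)=\lceil\Lambda_m\hat s(x)\rceil$ if the job is trusted and the plan passes, and $\ell(x)=0$ otherwise.

3. *Servers.* Let
$$\eta(x)=1\wedge\sqrt{v_m/\hat\lambda(\hat s(x))},\qquad \hat g_k=1-\sqrt{\hat s(x)\hat p(x,k)}.$$
Fix a greedy server, one with $\hat g_k=0$. The job's first $\ell(x)$ attempts are *guided*. Each independently picks every other server $k$ with probability $\eta/(2K(\eta+\hat g_k))$, and otherwise picks the greedy server. Later attempts pick uniformly random servers.

4. *Scheduling.* The $a$-th attempt of a job has *rank* $\hat s(x)$ if $a\le\ell(x)$, and rank $a$ otherwise. Serve the job whose next attempt has the smallest rank, breaking ties by arrival time.

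5. *Catch-up.* In rounds $[3\cdot2^m,4\cdot2^m)$, if more than $d\Lambda_m$ jobs of batch $m$ are waiting, override step 4 and serve the one with the fewest attempts so far.

Step 4 demotes a job once its prediction has clearly failed. The load test lets the algorithm recover from an inaccurate plan. PACE solves one logistic regression per epoch.

## 5 Main Results

For a time $t$, let $\Lambda=C_0(K+\log_2t)$ and $v=d\Lambda^{12}/t$. When $v\le\lambda$, define
$$z=\max\{y:\lambda\mathbb P(s\ge y)\ge v\},\qquad \Delta=\sqrt{vM(z)}+\langle s\mathbf 1\{s>z\}\rangle .$$
Jobs larger than $z$ are too rare to be learned by time $t$, and $\Delta$ measures the load lost to learning. We consider times at which this load fits within the slack:
$$v\le\lambda,\qquad C_0K\Delta\le\epsilon.\tag{3}$$
The rate is
$$\Psi_t=\underbrace{\sqrt v\int_1^{2z}\frac{M(y)^{3/2}}{\epsilon(y)^2}\frac{dy}{y^2}}_{\Psi^{(1)}}+\underbrace{\frac{\sqrt{vM(z)}}{\epsilon}}_{\Psi^{(2)}}+\underbrace{\Big\langle\min\Big\{\frac s\epsilon,\frac{\epsilon t^2}s\Big\}\mathbf 1\{s>z\}\Big\rangle}_{\Psi^{(3)}}.$$
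The first term is the extra congestion at each size scale. The second is the lengthening of busy periods. The third comes from the rare jobs. Each stays about $s/\epsilon$ extra rounds, unless it is so large that even the oracle is unlikely to finish it.

### 5.1 Upper Bound

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, PACE satisfies $R_t\le CK\Psi_t$ at every $t$ satisfying (3).

**Corollary 3.** On every instance with capacity slack, (3) holds for all large $t$, and PACE satisfies $R_t\le CK\Delta/\epsilon^2\to0$.

*Proof sketch.* Lemma 7 bounds the weighted error of every late plan. Lemma 8 shows that all levels up to $\epsilon t/\Lambda$ empty frequently, so only the last two plans matter at those levels. We compare the learner with the oracle at each level and integrate as in (1). Lemma 9 charges each error its price $\psi$. Very long jobs are treated separately. Appendix B gives the proof.

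When sizes have finite variance, Corollary 3 gives $\widetilde O(\epsilon^{-2}\sqrt{d\langle s^2\rangle/t})$. The bound for WISE scales as $e^{5S}\epsilon^{-9/2}d\sqrt{\lambda/t}$. That bound has no dependence on $K$, however, while ours is polynomial in $K$. We have not optimized the powers of $K$ and $\log t$.

### 5.2 Lower Bound

**Theorem 4.** Let $d,K\ge2$. Fix an arrival rate $\lambda$ and a size distribution $F$ on $[2,\infty)$ with capacity slack, and let $t$ satisfy (3). There is a finite family of instances, which all have size distribution $F$ and differ only in $\theta^*$, on which every algorithm satisfies
$$\max_{\theta^*}R_t\ge\Psi_t/(C\Lambda^8),$$
where $C$ is an absolute constant.

The proof hides each job's best server so that the learner performs no better than an oracle for slightly larger jobs. It then measures the effect of this enlargement (Appendix C). Together, the theorems show that the minimax regret over instances with size distribution $F$ is $\widetilde\Theta(\Psi_t)$.

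**Corollary 5.** Let $d,K\ge2$. Fix $F$ on $[2,\infty)$, and let $\lambda=(1-\epsilon)/\mathbb Es$ with $0<\epsilon\le1/2$. With constants depending on $F$, the minimax regret is as follows.

| Size distribution | Minimax regret | Valid for |
|---|---|---|
| $\mathbb P(s>y)\asymp y^{-\alpha}$, $1<\alpha\le2$ | $\widetilde\Theta\big(\epsilon^{-1}(d/t)^{1-1/\alpha}\big)$ | $t\ge\widetilde\Omega(d\epsilon^{-\alpha/(\alpha-1)})$ |
| $\mathbb P(s>y)\asymp y^{-\alpha}$, $\alpha\ge2$ | $\widetilde\Theta\big(\epsilon^{-2+1/(\alpha-1)}\sqrt{d/t}\big)$ | $t\ge\widetilde\Omega(d\epsilon^{-2})$ |
| Bounded support | $\widetilde\Theta\big(\epsilon^{-2}\sqrt{d/t}\big)$ | $t\ge\widetilde\Omega(d\epsilon^{-2})$ |

## Appendix A. Additional Related Work

**Learning in queues.** Krishnasamy et al. (2021), Stahlbuhk et al. (2021) and Freund et al. (2023) study finitely many unknown service rates. Choi et al. (2026) use the load condition of Assumption 1 in a nonpreemptive contextual model, with service rates bounded below. Gast et al. (2026) learn an index policy from a sample of bounded job sizes, without contexts or a choice of server.

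**Scheduling with predictions.** Scully, Grosof and Mitzenmacher (2022) show that a job which outlives its size estimate should lose priority. Step 4 of PACE follows this idea. Their estimates are given, whereas ours are learned from the schedule itself.

**Bandits.** Faury et al. (2020) and Abeille et al. (2021) remove worst-case curvature from the leading term of logistic bandit regret, under a norm bound. The exponent $1-1/\alpha$ is familiar from bandits with heavy-tailed rewards (Bubeck et al., 2013). Step 3 is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Relative gaps with log loss appear in Foster and Krishnamurthy (2021), and induction over epochs in Simchi-Levi and Xu (2022). We add exploration rates based on size frequencies, and a guarantee that holds for all prices at once. Lemma 6 uses the standard likelihood ratio argument for Hellinger error (Wong and Shen, 1995).

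## Appendix B. Proof of Theorem 2

Below, $C$ and $c$ are positive absolute constants that do not depend on $C_0$, which is chosen last. Quantities attached to a job are zero in rounds without an arrival.

We have $\lambda\mathbb P(s>z)\le v\le\lambda\mathbb P(s\ge z)$, so $M(z)\ge vz^2$. Condition (3) therefore gives
$$vz\le\sqrt{vM(z)}\le\Delta,\quad \epsilon(z)\le2\epsilon,\quad z\le\frac{\epsilon t}{\Lambda^{12}},\quad M(z)\le\frac{\epsilon^2t}{\Lambda^{12}},\quad \epsilon t\ge\frac{\Lambda^6\sqrt t}4.\tag{4}$$
The last inequality says $\epsilon\ge\sqrt v/4$. It is immediate if $\epsilon>1/4$. Otherwise it follows from $M(z)\ge(1-\epsilon(z))^2\ge1/4$. Also $t\ge d\Lambda^{12}$, so $t$ is large.

**Coupling.** Give each job its own randomness $\omega_i$, independent across rounds.

- The $a$-th guided attempt on server $k$ succeeds if $U_{i,a}\le p(X_i,k)$, where the $U_{i,a}$ are uniform on $[0,1]$.
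- The oracle needs $G_i=\min\{a:U_{i,a}\le1/s_i\}$ attempts.
- Uniform attempts use a separate sequence of servers and outcomes, whose first success has index $H_i$. Given $X_i$, it is geometric with mean at most $Ks_i$.

Neither $G_i$ nor $H_i$ depends on the plan. The plan and $\omega_i$ determine the job's servers $k_1,k_2,\dots$ and its total number of attempts $T\le\ell+H$. The scheduler only decides when these attempts occur.

### B.1 Estimation

Write $\lambda(y)=\langle\mathbf 1\{\hat s\ge y\}\rangle$, with the plan held fixed. Call plan $m$ *calibrated* if, for all $y$,
$$\lambda(y)\le3\hat\lambda(y)+v_m/4,\qquad \hat\lambda(y)\le3\lambda(y)+v_m/4 .$$
In this case $\hat\lambda(y)/4\le\lambda(y)\le4\hat\lambda(y)$ for $0<y\le\hat z$.

Let primes refer to plan $m+3$. For a fresh job following plan $m$, define
$$\mathrm{err}(x)=\mathbb E\Big[1\wedge\sum_{a\le T}\big(\sqrt{\hat p'(x,k_a)}-\sqrt{p(x,k_a)}\big)^2\ \Big|\ X=x\Big].$$

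**Lemma 6.** For every $m\ge0$, with probability at least $1-Ce^{-c\Lambda_m}$, plan $m+3$ is calibrated and $\langle\mathrm{err}\rangle\le C\Lambda_m^{-8}v_m$.

*Proof.* Put $D=d\Lambda_m$. On any $2^{m+2}$ contexts, the values of $\hat p'$ are determined by which of at most $K2^{2m+5}$ affine functions of $\hat\theta$ are positive. Any $N$ affine functions on $\mathbb R^d$ give at most $(N+1)^d$ such patterns. Hence $\hat p'$ has at most $e^D$ possible restrictions to these contexts, and so do the indicators $\mathbf 1\{\hat s'\ge y\}$. Lemma 11 with $r=4D$ gives calibration, since $4D/n_m\le1600\Lambda_m^{-8}v_m$.

*Observed attempts.* Condition on all arrivals and contexts, and fix one possible restriction $\tilde p$. For an attempt, let $f$ be the true probability of its outcome. Let $\tilde f=\tilde p$ on success and $\tilde f=1-\tilde p+2^{-m-3}$ on failure. With $h=(\sqrt{\tilde p}-\sqrt p)^2$, the conditional mean of $(\tilde f/f)^{1/2}$ is at most $1-h/2+2^{-m-4}$. Thus
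$$\prod(\tilde f/f)^{1/2}\exp(h/2-2^{-m-4})$$
is a supermartingale. With probability at least $1-e^{-D}$, it is at most $e^{2D}$ at round $2^{m+2}$ for every $\tilde p$.

For $\tilde p=\hat p'$, the number $\tilde f$ dominates the likelihood under $\hat\theta$, so $\prod\tilde f/f\ge e^{-1}$. Therefore $\sum h\le4D+2$ over the observed attempts.

*Unfinished jobs.* We claim that, with probability at least $1-Ce^{-c\Lambda_m}$, at most $D$ jobs of batch $m$ remain at round $2^{m+2}$. We may assume $n_m>D$, and that plan $m$ is calibrated. If the plan passes the load test, then
$$\langle\hat s\mathbf 1\{\text{trusted}\}\rangle\le\int_0^{\hat z}\lambda(y)dy\le48 .$$
Whether or not it passes, $\langle T\rangle\le96\Lambda_m+K\le97\Lambda_m$.

Let $y=\lceil2^m/D\rceil$. The sum of $T\wedge y$ over the batch has mean at most $2^{m-1}$. By Lemma 13 it is below $2^m$ with probability at least $1-2e^{-cD}$. Then fewer than $D$ batch jobs have $T>y$, so catch-up only makes attempts with index at most $y$. There are fewer than $2^m$ of these, which proves the claim.

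The sum of $1\wedge\sum_{a\le T}h$ over the batch is now at most $5D+2$. Given plan $m$, the rounds of the batch are i.i.d. Lemma 11 gives $\langle\mathrm{err}\rangle\le CD/n_m$. ∎

### B.2 Accuracy of the Plans

Fix a plan and a context. Define $g_k=1-\sqrt{sp_k}$, $Y=s\vee\hat s$, and
$$\xi=1\wedge10\max_k\Big\{\big|\sqrt{s\hat p_k}-\sqrt{sp_k}\big|-g_k/2\Big\}\ \ge0 .$$
Let $q$ be the success probability of a guided attempt. We always have $\hat g_k\le2g_k+\xi$. If $\xi<1$, then also
$$|s/\hat s-1|\le\xi/4,\qquad sq\ge1/6,\qquad 1-sq\le3\eta+\xi.\tag{5}$$

The bound on $\hat g_k$ is trivial if $\xi=1$. If $\xi<1$, the definition gives $|\sqrt{s/\hat s}-1|\le\xi/10$ and
$$g_k/2-\xi/5\le\sqrt{s/\hat s}\,\hat g_k\le3g_k/2+\xi/5 .$$
This yields the bounds on $\hat g_k$ and $s/\hat s$, and also $g_k\le2.2\hat g_k+0.4\xi$. The greedy server thus has $sp_k\ge0.36$, and it is chosen with probability at least $1/2$. Finally, $1-sp_k\le2g_k$, and the mean of $\hat g_k$ over a guided draw is at most $\eta/2$. This proves (5).

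A *weight* is a bounded nondecreasing function $w:[1,\infty)\to(0,\infty)$ with $w(y)/y$ nonincreasing. Define
$$\Phi_w(a)=\sup\{\langle w(s)\delta\rangle:\ \delta:\mathcal X\to[0,1],\ \langle\delta^2\rangle\le a\},\qquad N_m(w)=\Phi_w(\Lambda_mv_m)+v_m\|w\|_\infty .$$
Rescaling $\delta$ and using the Cauchy–Schwarz inequality give, for $A\ge1$,
$$\Phi_w(Aa)\le\sqrt A\,\Phi_w(a),\qquad \Phi_w(v)\le\sqrt{v\langle w(s\wedge z)^2\rangle}+\langle w(s)\mathbf 1\{s>z\}\rangle.\tag{6}$$

Let $m_0=\lfloor\frac18\log_2t\rfloor$. Call epoch $m$ *late* if $2m_0\le m\le\log_2t$. Note that $\Lambda/10\le\Lambda_m\le\Lambda$ for $m_0-3\le m\le\log_2t$. Put $\beta=\eta+\Lambda^2\xi$.

**Lemma 7.** With probability at least $1-Ce^{-c\Lambda}$, every late plan is *regular*, meaning that it has the following properties.

1. $\langle\beta w(Y)\rangle\le CN_m(w)$ for every weight $w$.
2. If $\hat z\ge1$, then $v_mw(\hat z)\le C\Phi_w(\Lambda_mv_m)$ for every weight $w$.
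3. The plan passes the load test, and $\langle\mathbf 1\{\text{untrusted}\}\rangle\le4v_m$.

*Proof.* Work on the events of Lemma 6 for all $m\ge m_0-3$.

*Exploration rates.* Calibration gives $\langle\mathbf 1\{\hat\lambda(\hat s)\le a\}\rangle\le4a$ for $a\ge v_m$. This bounds the rate of untrusted jobs. Since $\eta^2\ge2^{-m}$, it also gives
$$\langle\eta^2\rangle\le\sum_{j=0}^m2^{1-j}\cdot4\cdot2^jv_m\le\Lambda_mv_m .$$
Let $\gamma_m=\sup_w\langle\xi w(Y)\rangle/N_m(w)$ and $\mathcal L=\langle(\eta+\xi)w(Y)\rangle$. We have $Y\le2s$ when $\xi<1$, and $\eta\le\xi$ otherwise. Hence
$$\mathcal L\le2\Phi_w(\Lambda_mv_m)+2\gamma_mN_m(w).\tag{7}$$
Both $\eta$ and $w(\hat s)$ are nondecreasing in $\hat s$. So every trusted $x$ satisfies
$$\mathcal L\ge\eta(x)\,w(\hat s(x))\,\lambda(\hat s(x))\ge\frac{v_mw(\hat s(x))}{4\eta(x)}.\tag{8}$$

*Information from one job.* Set $\tilde\eta=1$ if $x$ is untrusted or $s>2\Lambda_m\hat s$. Otherwise set $\tilde\eta=\eta$. In both cases $\tilde\eta\le\eta+\xi$. In the first case $\ell=0$ or $2\le\ell\le s$, and we consider the first $\lfloor s\rfloor$ uniform attempts. In the second case we consider the first $\lfloor s\rfloor$ attempts.

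Draw the servers in advance. Each considered attempt picks $k$ with probability at least
$$\pi_k=\frac{\tilde\eta}{2K(\tilde\eta+\hat g_k)}.$$
Whatever the servers are, all the considered attempts occur with probability at least $1/(4e)$. With $h_k=(\sqrt{\hat p'_k}-\sqrt{p_k})^2$, the inequality $1\wedge nh\ge1-(1-h)^n$ gives
$$\mathrm{err}\ge\frac{1-(1-\pi_kh_k)^{\lfloor s\rfloor}}{4e}\ge\frac{1\wedge s\pi_kh_k}{50}.$$
Suppose $\mathrm{err}<1/50$. The arithmetic-geometric mean inequality gives
$$\sqrt{sh_k}\le\Lambda_m^{-3}(\tilde\eta+2g_k+\xi)+25K\Lambda_m^3\,\mathrm{err}/\tilde\eta .$$
Since $2\Lambda_m^{-3}\le1/2$ and $K\le\Lambda_m$,
$$\xi'\le20\Lambda_m^{-3}(\eta+\xi)+250\Lambda_m^4\,\mathrm{err}/\tilde\eta.\tag{9}$$

In this case we also have $Y'\le300\Lambda_mY$. Suppose not, so that $\hat s'>300\Lambda_mY\ge100\,\mathbb E[T\mid x]$. By Markov's inequality, $\sum_{a\le T}\hat p'_{k_a}\le1/25$ with probability at least $3/4$. By a union bound over the initial attempts, $\sum_{a\le T}p_{k_a}\ge1/4$ with probability at least $3/4$. The triangle inequality in $\ell^2$ then gives $\mathrm{err}\ge\frac12(\frac12-\frac15)^2>1/50$, a contradiction.

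*Contraction.* Where $\mathrm{err}<1/50$, the two cases defining $\tilde\eta$ and (8) give
$$w(Y')\le300\Lambda_mw(Y),\qquad w(Y')/\tilde\eta\le\|w\|_\infty+C\Lambda_m^2\mathcal L/v_m .$$
The remaining contexts arrive at rate at most $50\langle\mathrm{err}\rangle$. By (9) and Lemma 6,
$$\langle\xi'w(Y')\rangle\le C\Lambda_m^{-2}(\mathcal L+v_m\|w\|_\infty).$$
Using (7) and $N_m\le8N_{m+3}$, we obtain, for $m\ge m_0$,
$$\gamma_{m+3}\le C\Lambda_m^{-2}(1+\gamma_m)\le2^{-12}(1+\gamma_m).$$
Every plan has $\gamma_m\le4^m$, by $Y\le2^ms$, the identity $\langle w(s)\rangle=\Phi_w(1)$, and (6). Iterating gives $\gamma_m\le1$ for $m\ge2m_0-3$. One more step gives $\gamma_m\le C\Lambda^{-2}$ for late $m$. With (7), this proves property 1.

If $\hat z\ge1$, some trusted context has $\hat s=\hat z$. Apply (7) and (8) to the weight $\tilde w=w(\cdot\wedge\hat z)$:
$$v_mw(\hat z)\le8(1+\gamma_m)\Phi_{\tilde w}(\Lambda_mv_m)+8\gamma_mv_mw(\hat z).$$
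This proves property 2. For $w(y)=y\wedge\hat z$, it gives $N_m(w)\le C\langle s\rangle\le C$. Hence
$$\int_0^{\hat z}\hat\lambda(y)dy\le4\langle\hat s\wedge\hat z\rangle\le4(2\langle s\rangle+C\gamma_m)\le12 .\qquad∎$$

### B.3 Busy Periods

Under a regular late plan, call a trusted job *good* if $\xi<1$ and *bad* if $\xi=1$. Bad jobs have $\beta\ge\Lambda^2$, and untrusted jobs have $\beta\ge1$.

From now on, for a good job, $T$ denotes the number of attempts it would need if its guided phase never ended. On the event of Lemma 8 this is its true number of attempts. Define the *excess work* by $J=T-G$ for good jobs and $J=T$ for all other jobs. For a good job, $T\ge G$ is geometric with mean $1/q$. Thus (5) gives
$$\mathbb E[J\mid x]\le C\beta\hat s,\qquad \mathbb E[JT\mid x]\le\mathbb E[T^2-G^2\mid x]\le C\beta\hat s^2.\tag{10}$$

Put $\bar J=\beta\hat s\mathbf 1\{\text{trusted}\}+H\mathbf 1\{\text{not good}\}$, so that $\langle J\rangle\le C\langle\bar J\rangle$. Take the weight $w(y)=y\wedge(z\vee\hat z)$. Then $\langle\bar J\rangle\le2K\langle\beta w(Y)\rangle+K\Delta$. By (4) and (6),
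$$\Phi_w(\Lambda_mv_m)\le\Delta\sqrt{t2^{-m}},\qquad v_mz\le\Delta\,t2^{-m}\Lambda^{-2}.$$
Properties 1 and 2 therefore give, for every regular late plan,
$$\langle\bar J\rangle\le CK\Delta\big(\sqrt{t2^{-m}}+t2^{-m}\Lambda^{-2}\big),\qquad \hat z\le C\epsilon t\Lambda^{-10}.\tag{11}$$

*Level $y$* consists of the attempts with rank at most $y$. Ranks are nondecreasing along each job. A level is *busy* in a round if it contains the next attempt of a waiting job, and *idle* otherwise. For the oracle, the rank of an attempt is the size of its job. Let $y_*=\lfloor\epsilon t/\Lambda\rfloor$, and call a job *long* if $s>z$ and $H>y_*/2$.

**Lemma 8.** There is an event $\mathcal E$ of probability at least $1-t^{-6}$ on which the following hold up to round $t$.

1. All late plans are regular, and every good job has $T\le\ell$.
2. For $y\ge y_*$, level $y$ consists of the attempts with index at most $y$. Every job with $T>y_*$ is long and has $T\le2H$.
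3. For all $j\le j'\le t$, $\sum_{i=j}^{j'-1}(T_i\wedge y_*)\le(1-\epsilon)(j'-j)+\epsilon t/50$.
4. Suppose level $y$ is busy at $t$, with last idle round $j$. Then every round in $(j,t)$ is spent on level $y$, and $j\ge t/2$ if $y\le y_*$. For the oracle, $j\ge t/2$ if $y\le y_*/\Lambda$.

*Proof.* Let $\mathcal E$ be the event that all late plans are regular and the following four statements hold for the jobs arriving before $t$.

(a) Every job has $G\le\Lambda s$ and $H\le\Lambda Ks$, and every good job has $T\le\ell$. These are geometric tail bounds, using (5).

(b) For all $j\le j'\le t$, $\sum_{i=j}^{j'-1}(G_i\wedge y_*)\le(1-\epsilon)(j'-j)+\epsilon t/100$. Here Lemma 13 applies, because $\langle(G\wedge y_*)^2\rangle\le2M(z)+y_*\Delta\le3\epsilon^2t/\Lambda$.

(c) $\sum_{i<t}(J_i\wedge y_*)\le\epsilon t/100$. To bound the probability, count jobs under irregular late plans as zero. Epochs before $2m_0$ contain at most $t^{1/4}$ rounds and have $\ell\le2\Lambda t^{1/4}$. By (11) and (4), the conditional means of the $J_i$ sum to at most $CK\Delta t+3\Lambda\sqrt t\le\epsilon t/200$. Lemma 13 applies.

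(d) At most $\Lambda/10$ jobs are long. Their expected number is at most $2tK\Delta/y_*\le3\Lambda/C_0$, and Lemma 13 applies.

Thus $\mathbb P(\mathcal E^c)\le Ct^2e^{-c\Lambda}\le t^{-6}$.

On $\mathcal E$, (4) and (11) give $\ell\le y_*/2$ for every job. Also, (a) gives $H\le y_*/2$ when $s\le z$. This proves statement 2. Statement 3 follows from (b) and (c).

Every catch-up attempt lies in level $y_*$. For batches $m<m_0$, fewer than $y_*$ rounds have passed. For later batches, an attempt outside the level would require more than $d\Lambda_m\ge\Lambda/10$ long jobs. Hence each level $y\ge y_*$ is served whenever it is busy. By statement 3, level $y_*$ is never busy for more than $t/50$ consecutive rounds.

Consider a batch $m$ whose catch-up interval meets $[t/2,t)$. Then $2^m>t/8$, so level $y_*$ is idle in some round of $[2^{m+1},3\cdot2^m]$. Only long jobs of this batch remain at that round. By (d), no catch-up occurs in $[t/2,t)$. This proves statement 4 for the learner. For the oracle it follows from (a) and (b). ∎

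### B.4 The Price of One Job

Let $\bar m=\lfloor\log_2t\rfloor$ and $\tau=2^{\bar m-1}\le t/2$. Condition on $\omega_1,\dots,\omega_{\tau-1}$. This fixes both plans $\bar m-1$ and $\bar m$. Assume that they are regular. For a quantity that depends on the plan, $\langle\cdot\rangle$ now denotes the sum over these two plans. By (3) and (11), $\langle\bar J\rangle\le C\epsilon/C_0$ and $\langle J\rangle\le\epsilon/2$.

For a good job, put $L_y=T\mathbf 1\{\hat s\le y\}$ and $J_y=J\mathbf 1\{\hat s\le y\}$. For any other job, let $L_y=J_y$ be its number of attempts in level $y$, which is at most $\ell\mathbf 1\{\hat s\le y\}+H\wedge y$. By (10),
$$\begin{aligned}
\mathbb E[J_y\mid x]&\le C\beta\hat s\,\mathbf 1\{\text{trusted},\,\hat s\le y\}+\mathbb E[H\wedge y\mid x]\,\mathbf 1\{\text{not good}\},\\
\mathbb E[J_yL_y\mid x]&\le C\beta\hat s^2\,\mathbf 1\{\text{trusted},\,\hat s\le y\}+2\,\mathbb E[(H\wedge y)^2\mid x]\,\mathbf 1\{\text{not good}\}.
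\end{aligned}\tag{12}$$
In particular, $\langle J_yL_y\rangle\le Cy\langle\bar J\rangle\le\epsilon y$.

Evaluate both plans on every $\omega_i$ with $i\ge\tau$, and define
$$B_{y,i}=G_i\mathbf 1\{s_i\le2y\}+J^{(\bar m-1)}_{y,i}+J^{(\bar m)}_{y,i}.$$
These variables are i.i.d. in $i$. They dominate the work entering level $y$ for both the learner and the oracle. For $i\in[\tau,t)$, let $\mathcal B_i(y,h)$ be the event that some $j\in[\tau,i]$ satisfies
$$h+\sum_{l\in[j,j'],\,l\ne i}B_{y,l}\ \ge\ j'-j+1\qquad\text{for all }j'\in[i,t-1].$$
This event is independent of $\omega_i$. On $\mathcal E$, it holds whenever job $i$ brings $h$ attempts to level $y$ and the last idle round of that level up to $t$ lies in $[\tau,i]$.

The price $\psi$ in (2) is nondecreasing, $\psi(y)/y$ is nonincreasing, and $\psi(y)\ge\Gamma(y)+y/\epsilon$. We have $M(u)\le M(z)+\langle(s\wedge u)^2\mathbf 1\{s>z\}\rangle$ and $\int_0^\infty(s\wedge u)^2u^{-2}du=2s$. With (4), these give
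$$\psi(y)\le4\Gamma(z)+3y/\epsilon.\tag{13}$$
Let $Z$ be the largest of $z$ and the two values of $\hat z$. For the rest of the proof, $w(y)=\psi(y\wedge Z)$.

**Lemma 9.** For all $y\ge1$ and integers $h\ge0$,
$$\sum_{i=\tau}^{t-1}\mathbb P(\mathcal B_i(y,h))\le C\Big(\frac h\epsilon+\Gamma(2y)+\frac{\langle J_yL_y\rangle}{\epsilon^2}\Big)\le C\Big(\frac h\epsilon+\psi(y)\Big).\tag{14}$$
Moreover,
$$\langle\beta w(Y)\rangle+v\psi(z)+v_{\bar m}Z/\epsilon+\langle\psi(s)\mathbf 1\{z<s\le\epsilon t\}\rangle\le C\Psi_t.\tag{15}$$

*Proof.* We have $1-\mathbb EB_y\ge\epsilon(2y)/2$ and $\mathbb EB_y^2\le C(M(2y)+\langle J_yL_y\rangle)$. Lemma 12 gives (14).

For (15), let $A=\sqrt{v\langle\psi(s\wedge z)^2\rangle}$. Minkowski's inequality applied to (2) gives
$$A\le\Psi^{(2)}+\sqrt v\int_1^\infty\sqrt{M(u\wedge z)}\,\Gamma(u)\frac{du}{u^2}.$$
The range $u\le z$ contributes at most $\Psi^{(1)}$. By (13), the range $u>z$ contributes at most
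$$\sqrt{vM(z)}\,\psi(z)/z\le8\Psi^{(1)}+3\Psi^{(2)}.$$
Thus $v\psi(z)\le A\le C\Psi_t$. By (13) again,
$$\langle\psi(s)\mathbf 1\{z<s\le\epsilon t\}\rangle\le4v\psi(z)+3\Psi^{(3)}\le C\Psi_t .$$

Taking $\delta$ proportional to $\mathbf 1\{s\ge z\}$ shows that $\Phi_w(v)\ge v\psi(z)$. For both plans $\Lambda_mv_m\le v$, and the two values of $v_m$ are comparable. Hence property 2 gives $v_m\|w\|_\infty\le C\Phi_w(v)$.

Jobs with $s>\epsilon t$ arrive at rate at most $\Delta/(\epsilon t)\le1/t$. Since $v_mt\ge\Lambda_m^{10}$, (6) gives
$$\Phi_w(v)\le C\Psi_t+\|w\|_\infty/t\le C\Psi_t+\Phi_w(v)/2 .$$
Therefore $N_m(w)\le C\Psi_t$. Property 1 and $Z/\epsilon\le\|w\|_\infty$ complete the proof. ∎

Because $\mathcal B_i(y,h)$ is independent of $\omega_i$, we may use (14) when $y$, $h$ and a nonnegative multiplier depend on $\omega_i$. We first sum over $i$ for a fixed value of that randomness, and then take its expectation.

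### B.5 Proof of Theorem 2

We divide the jobs into three groups. By (11), good jobs have $s\le2\hat z\le y_*/\Lambda$.

**Good jobs.** On $\mathcal E$, every good job present at $t$ arrived in $[\tau,t)$. In this part, unspecified sums range over the good jobs arriving in this interval. Let $r_i$ be the positive part of $T_i$ minus the number of guided attempts made before $t$. Let $r_i^*$ be the job's remaining attempts under the oracle.

Given the history, a nonzero $r_i$ is geometric with mean at least $s_i$. So the expected number of these jobs with $r_i>0$ is at most $\mathbb E\sum r_i/s_i$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Ct^{-2}$ to this expectation.

Work on $\mathcal E$ and fix $y\le Z$. Suppose level $y$ is busy at $t$, with last idle round $j$. Its remaining work is $\sum_{i=j}^{t-1}L_{y,i}-(t-1-j)$. The oracle has made at most $t-1-j$ attempts on jobs $i\ge j$. Therefore
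$$\sum_{\hat s_i\le y}r_i\le\sum_{\hat s_i\le y}r_i^*+E_y,\qquad E_y=\sum_{i=\tau}^{t-1}J_{y,i}\mathbf 1\{\mathcal B_i(y,L_{y,i})\},$$
where $E_y$ includes jobs of all types. The inequality is trivial if the level is idle at $t$.

Use it at level $y\wedge Z$ and integrate against $y^{-2}dy$. By (5),
$$\sum\frac{r_i}{s_i}\le\sum\frac{r_i^*}{s_i}+\underbrace{\sum\frac{\xi_i(r_i+r_i^*)}{s_i}}_{I_1}+\underbrace{\int_1^\infty E_{y\wedge Z}\frac{dy}{y^2}}_{I_2}.\tag{16}$$
The expectation of the first sum on the right is at most the oracle's expected number of jobs with $s\le\epsilon t$.

For $I_1$, Lemma 8 gives $r_i\le T_i\mathbf 1\{\mathcal B_i(\hat s_i,T_i)\}$ and $r_i^*\le G_i\mathbf 1\{\mathcal B_i(s_i,G_i)\}$. By (5), (14) and (15),
$$\mathbb E[I_1\mathbf 1_{\mathcal E}]\le C\langle\xi\psi(\hat s)\mathbf 1\{\text{good}\}\rangle\le C\Psi_t .$$

For $I_2$, the first bound in (14) and $\langle J_y\rangle\le\epsilon$ give
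$$\mathbb EE_y\le C\big(\langle J_yL_y\rangle/\epsilon+\langle J_y\rangle\Gamma(2y)\big).$$
Substitute (12). The terms containing $\beta$ integrate to at most $C\langle\beta\psi(\hat s)\mathbf 1\{\text{trusted}\}\rangle\le C\Psi_t$. For the other terms, put $h=H\wedge Z$. We have $\log h\le\Lambda$, and (13) gives $\Gamma(2y)\le C(\psi(y\wedge z)+y/\epsilon)$. Hence
$$\int_1^\infty\Big(\frac{(h\wedge y)^2}\epsilon+(h\wedge y)\Gamma(2y)\Big)\frac{dy}{y^2}\le4\psi(h)+\int_1^h\Gamma(2y)\frac{dy}y\le C\Big(\Lambda\psi(h\wedge z)+\frac h\epsilon\Big).$$
For a bad job, this has conditional mean at most $C\Lambda\mathbb E[w(H)\mid x]\le C\Lambda Kw(s)\le C\beta w(Y)$. Untrusted jobs arrive at rate at most $Cv_{\bar m}$, and $\Lambda v_{\bar m}\le v$. They therefore contribute at most $C(v\psi(z)+v_{\bar m}Z/\epsilon)$. By (15), $\mathbb EI_2\le C\Psi_t$.

**Other jobs with $s\le\epsilon t$.** Suppose $\mathcal E$ holds and such a job $i$ is present at $t$. Let $y_i$ be the rank of its last attempt. The last idle round $j$ of level $y_i$ satisfies $j\le i$.

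If $j\ge\tau$, then $\mathcal B_i(y_i,T_i)$ holds, and $y_i\vee T_i\le\ell_i+H_i$. By (14), the expected number of these jobs is at most
$$C\langle\psi(\ell+H)\mathbf 1\{\text{not good},\,s\le\epsilon t\}\rangle\le C\Lambda\langle\psi(\hat s)\mathbf 1\{\text{bad}\}\rangle+CK\langle\psi(s)\mathbf 1\{\text{not good},\,s\le\epsilon t\}\rangle .$$
Splitting the last term at $s=z$ and using (15) bounds this by $CK\Psi_t$. All bounds so far are uniform over regular plans, so we now remove the conditioning on $\omega_1,\dots,\omega_{\tau-1}$.

If $j<\tau$, Lemma 8 shows that $y_i=T_i>y_*$, that job $i$ is long, and that
$$t-j\le\sum_{l=j}^{t-1}T_l\wedge T_i\le(1-\epsilon)(t-j)+\frac{\epsilon t}{50}+2\sum_{l<t,\ l\text{ long}}H_l\wedge H_i .$$
Since $t-j>t/2$, the last sum is at least $\epsilon t/5$. This sum does not depend on any plan. Given $\omega_i$, its terms with $l\ne i$ are independent. Their total mean is at most $tK\Delta\le\epsilon t/20$, and their total variance is at most $H_i\epsilon t/20$.

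If $H_i\le\epsilon t/10$, Chebyshev's inequality bounds the probability by $20H_i/(\epsilon t)$. For larger $H_i$ this bound is trivial. Summing over $i$ gives at most $20K\Psi^{(3)}$.

**Jobs with $s>\epsilon t$.** Their contribution to the regret is at most the expected number that the oracle completes before $t$. The oracle serves such a job only when its level $z$ is idle, and these rounds are independent of the job's service outcomes. By work conservation and Lemma 12, their expected number, given this arrival, is at most
$$\epsilon(z)t+M(z)/\epsilon+2\le4\epsilon t .$$
The job is therefore completed with probability at most $4\epsilon t/s$. This group contributes at most $4\Psi^{(3)}$.

Adding the three groups and the contribution of $\mathcal E^c$ gives $R_t\le CK\Psi_t+Ct^{-2}$. Since $\Psi_t\ge v\ge1/t$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4

Let $\delta:[2,\infty)\to[0,1]$ be nondecreasing with $\langle\delta(s)^2\rangle\le2v$. We choose it in Section C.4. Set $\zeta=\Lambda^{-7}$ and
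$$s'=(1+\zeta\delta(s)/4)\,s .$$
Let $Q'$ be the oracle's queue length when each size $s$ is replaced by $s'$. This replacement preserves the priority order.

### C.1 Reduction to Larger Jobs

A context is $(s,j)$, where $s\sim F$ and $j$ is independent and uniform on $[d-1]$. Let $\theta^*=(1,\sigma)$ with $\sigma\in\{-1,1\}^{d-1}$. With coordinate vectors $e_0,\dots,e_{d-1}$, set
$$\phi((s,j),k)=a_0(s)e_0+(-1)^ka_1(s)e_j,$$
where $\mu(a_0+a_1)=1/s$ and $\mu(a_0-a_1)=(1-\zeta\delta(s))/s$. Every instance has size distribution $F$. Server $k$ is best when $(-1)^k=\sigma_j$.

Draw $\sigma$ uniformly. Its posterior is a product distribution. An attempt on $(s,j)$ changes the posterior log-odds of $\sigma_j$ by at most $2\zeta$. Since $s\ge2$, under each $\sigma$ the absolute conditional mean and the conditional second moment of this change are at most $8\zeta^2\delta(s)^2/s$.

By geometric tails and Lemma 13, the following hold with probability at least $1-Cte^{-c\Lambda}$:

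- every job receives at most $\Lambda s$ attempts;
- for each $j$, the jobs with coordinate $j$ satisfy $\sum\delta(s_i)^2\le8\Lambda^{12}$.

Then the conditional moments above sum to at most $64/\Lambda$ in each coordinate. By Freedman's inequality and $d\le t$, all log-odds stay in $[-1,1]$ up to time $t$ with probability at least $1-t^{-4}$.

While they stay there, the chosen server has the wrong sign with posterior probability at least $1/4$. So an attempt succeeds with conditional probability at most $(1-\zeta\delta/4)/s\le1/s'$.

Modify the process so that all attempts fail once some log-odds leave $[-1,1]$. This changes $\mathbb EQ(t)$ by at most $t^{-3}$. Lemma 10 applies to the modified process with sizes $s'$. Hence
$$\max_\sigma R_t\ge\mathbb EQ'(t)-\mathbb EQ^*(t)-t^{-3}.\tag{17}$$

Couple the two oracle systems so that every job needs at least as many attempts in the enlarged system. Each job then departs no earlier in that system. Let $z'=\epsilon t/\Lambda$, and write
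$$\mathbb EQ'(t)-\mathbb EQ^*(t)=A_1+A_2,$$
where $A_1\ge0$ counts jobs with $s\le z'$ and $A_2\ge0$ counts the others.

### C.2 Jobs with $s\le z'$

These jobs form a queue that larger jobs do not affect. Define
$$M_0(y)=\langle s^2\mathbf 1\{s\le y\}\rangle,\qquad \Xi(y)=\langle(s'-s)\mathbf 1\{s\le y\}\rangle .$$
Cauchy–Schwarz gives $\Xi(y)\le\Delta\le\epsilon/2$.

*Passing to stationarity.* In either system, the work $B$ entering this queue in one round has mean at most $1-\epsilon/2$. Its moments satisfy
$$\mathbb EB^n\le4\,n!\,(2z')^{n-2}M_0(z')\quad(n\ge2),\qquad M_0(z')\le M(z)+z'\Delta\le2\epsilon^2t/\Lambda .$$
The queue agrees with its stationary version at $t$ unless the latter has been nonempty since round $1$. By Lemma 13, their mean lengths differ by at most
$$\sum_{n\ge t}n\,\mathbb P(B_1+\dots+B_n\ge n)\le\sum_{n\ge t}ne^{-cn\Lambda/t}\le t^{-3}.$$

*Sojourn times.* Write $\epsilon_+=\epsilon(s)$ and $\epsilon_-=\epsilon(s-)$. Let $M_1(y)=\langle s(s-1)\mathbf 1\{s\le y\}\rangle\ge M_0(y)/2$. By Lemma 12, a stationary arrival of size $s$ finds mean work $M_1(s)/\epsilon_+$ ahead of it. By Wald's identity, its mean sojourn time is
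$$1+\frac{s-1+M_1(s)/\epsilon_+}{\epsilon_-}.$$
Let $D(s)$ be the increase of this quantity in the enlarged system. Little's law gives
$$A_1\ge\langle D(s)\mathbf 1\{s\le z'\}\rangle-2t^{-3}.$$

Evaluate $M_0$ and $\Xi$ at $s$, and write $\Xi_-=\Xi(s-)$. Enlargement lowers $\epsilon_+$ by $\Xi$ and $\epsilon_-$ by $\Xi_-$. It raises $M_1(s)$ by at least $s(\Xi-\Xi_-)$. Thus
$$D(s)\ge\frac{s'-s}{\epsilon_-}+\frac{s\Xi_-}{2\epsilon_-^2}+\frac{s(\Xi-\Xi_-)}{\epsilon_+\epsilon_-}+\frac{M_0\Xi}{2\epsilon_+^2\epsilon_-}.$$
Since $s(\epsilon_--\epsilon_+)\le M_0$, we have
$$\frac{s\Xi_-}{\epsilon_+\epsilon_-}\le\frac{s\Xi_-}{\epsilon_-^2}+\frac{M_0\Xi}{\epsilon_+^2\epsilon_-}.$$
Combining these gives
$$4D(s)\ge\frac{s'-s}{\epsilon_-}+\frac{s\Xi}{\epsilon_+\epsilon_-}+\frac{M_0\Xi}{\epsilon_+^2\epsilon_-}.\tag{18}$$

The product rule for Stieltjes measures, which allows atoms, gives
$$d\Big(\frac{\Xi}{\epsilon(\cdot)}\Big)=\Big(\frac{s'-s}{\epsilon_-}+\frac{s\Xi}{\epsilon_+\epsilon_-}\Big)\lambda\,dF,\qquad 
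d\Big(\frac{M_0^2}{\epsilon(\cdot)^2}\Big)\le2s\Big(\frac{sM_0}{\epsilon_+\epsilon_-}+\frac{M_0^2}{\epsilon_+^2\epsilon_-}\Big)\lambda\,dF .$$
The first identity, (18) and $\epsilon(z')\le2\epsilon$ give
$$A_1\ge\frac{\Xi(z')}{8\epsilon}-2t^{-3}.\tag{19}$$
Suppose also that $s'-s=bs^2$ for all $s\le y$, for some $b>0$ and $y\le z$. Then $\Xi=bM_0$ on this range, and the second bound gives
$$A_1\ge\frac{bM_0(y)^2}{8y\,\epsilon(y)^2}-2t^{-3}.\tag{20}$$

### C.3 Jobs with $s>z'$

Suppose $\delta=1$ on this range. Fix a job of size $s>z'$ arriving in round $i=t-1-n$. Let $I$ count the rounds in $(i,t)$ in which no job of higher priority is present in the original system. The job is present at $t$ exactly when $G_i>I$, and $I$ is independent of $G_i$. The corresponding count in the enlarged system is at most $I$. So enlargement raises the job's probability of being present by at least
$$\mathbb E[(1-1/s')^I-(1-1/s)^I]\ge\frac\zeta{5s}\,\mathbb E[I(1-1/s)^I].\tag{21}$$

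Let $n_0=\min\{s/\epsilon,t/2\}$ and take $n\in[n_0/2,n_0]$. Then $\epsilon n\ge z'/2$, so (4) gives $M(z)\le2\Lambda^{-11}\epsilon^2n$. Each of the following holds with probability at least $0.9$.

- $I\le30\epsilon n$. Indeed, $I$ is at most the number of idle rounds of level $z$ in $(i,t)$. This has mean at most $\epsilon(z)n+M(z)/\epsilon+2\le3\epsilon n$.
- Jobs of size at most $z$ arriving in $(i,t)$ bring work at most $(1-\epsilon)n+\epsilon n/4$. This follows from Chebyshev's inequality, since the variance is at most $2M(z)n$.
- The work found ahead on arrival, plus the work of jobs of size above $z$ arriving in $(i,t)$, is at most $\epsilon n/4$. By Lemma 12, the first part has mean at most $(M(z)+s\Delta)/\epsilon$. Counting all earlier jobs above $z$ in full, its mean is also at most $M(z)/\epsilon+\Delta t$. The total mean is therefore at most $M(z)/\epsilon+5\Delta n$, and Markov's inequality applies.

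When all three hold, $\epsilon n/2\le I\le30s$. Hence (21) is at least $c\zeta\epsilon n_0/s$. Summing over $n$ gives
$$A_2\ge c\zeta\big\langle\min\{s/\epsilon,\epsilon t^2/s\}\mathbf 1\{s>z'\}\big\rangle.\tag{22}$$

### C.4 Choice of the Perturbation

First take $\delta(s)=s\sqrt{v/M(z)}$ for $s\le z$ and $\delta(s)=1$ for $s>z$. This is admissible because $M(z)\ge vz^2$. We have
$$\sqrt{vM(z)}\le\sqrt{v/M(z)}\,M_0(z)+\langle s\mathbf 1\{z<s\le z'\}\rangle+z\Delta/z'=4\Xi(z')/\zeta+z\Delta/z' .$$
Here $z\Delta/z'\le z\Lambda/t\le\sqrt{vM(z)}/2$. So (19) and (22) give
$$A_1+A_2\ge c\zeta(\Psi^{(2)}+\Psi^{(3)})-2t^{-3}.\tag{23}$$

For the remaining term, let $y$ maximize the upper semicontinuous function
$$f(y)=\frac{M(y)^{3/2}}{y\,\epsilon(y)^2}$$
on $[1,z]$. Since $f\le32f(z)$ on $[z,2z]$, we have $\Psi^{(1)}\le C\Lambda\sqrt v\,f(y)$.

If $M_0(y)\ge M(y)/2$, take $\delta(s)=(s\wedge y)\sqrt{v/M(y)}$. This is admissible because $M(y)\ge vy^2$. Then (20) gives $A_1\ge c\zeta\sqrt v\,f(y)-2t^{-3}$.

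Otherwise $y^2\lambda\mathbb P(s>y)>M(y)/2$. The right derivative of $M$ at $y$ is $2y\lambda\mathbb P(s>y)$, so $M(u)^{3/2}/u$ has positive right derivative there. Maximality forces $y=z$. Then $M(z)\le2z\Delta\le2z\epsilon$, so $\sqrt v\,f(z)\le2\Psi^{(2)}$, and (23) already covers this term.

In all cases, one of the two choices gives $A_1+A_2\ge c\Lambda^{-8}\Psi_t-2t^{-3}$. Since $\Lambda^{-8}\Psi_t\ge1/t$, (17) proves the theorem. ∎

## Appendix D. Proofs of Corollaries 3 and 5

*Proof of Corollary 3.* As $t\to\infty$, we have $v\to0$. Since $\lambda\mathbb P(s>z)\le v$ and $s$ is integrable, $\langle s\mathbf 1\{s>z\}\rangle\to0$. Also $vM(z)\le vz\to0$. This is clear if sizes are bounded. Otherwise $z\to\infty$ and $vz\le\langle s\mathbf 1\{s\ge z\}\rangle$. Thus $\Delta\to0$ and (3) eventually holds.

Finally, $M(2z)\le4M(z)$ and $\int_1^\infty M(y)y^{-2}dy\le2$. Hence $\Psi_t\le5\Delta/\epsilon^2$. ∎

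*Proof of Corollary 5.* For a power-law tail, $z\asymp v^{-1/\alpha}$ and $\epsilon(y)\asymp\epsilon+y^{1-\alpha}$.

If $\alpha<2$, then $M(y)\asymp y^{2-\alpha}$. So $\Delta\asymp v^{1-1/\alpha}$ and $\Psi^{(3)}\lesssim\Psi^{(2)}\asymp\Delta/\epsilon$. Also
$$\Psi^{(1)}\lesssim\Delta\int_1^\infty\frac{y^{-\alpha}\,dy}{(\epsilon+y^{1-\alpha})^2}\lesssim\frac\Delta\epsilon .$$
The case $\alpha=2$ differs only by logarithms.

If $\alpha>2$, then $M(y)\asymp1$ and $\Delta\asymp\sqrt v$. Condition (3) gives $z\gtrsim\epsilon^{-1/(\alpha-1)}$. Hence
$$\Psi^{(1)}\asymp\sqrt v\int_1^{2z}\frac{dy}{y^2(\epsilon+y^{1-\alpha})^2}\asymp\sqrt v\,\epsilon^{-2+1/(\alpha-1)},$$
which dominates $\Psi^{(2)}+\Psi^{(3)}\le\Delta/\epsilon$.

For bounded support, $z\asymp1$, $\Delta\asymp\sqrt v$ and $\epsilon(z)\le2\epsilon$. So $\Psi_t\asymp\sqrt v/\epsilon^2$. In each case, (3) holds in the stated range, and Theorems 2 and 4 apply. ∎

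## Appendix E. Auxiliary Lemmas

The first lemma is a form of the optimality of the $c\mu$ rule (Buyukkoc et al., 1985).

**Lemma 10.** Suppose each attempt on a job of size $s$ succeeds with conditional probability at most $1/s$ given the past. Then $\mathbb EQ(t)$ is at least its value under the oracle for these sizes.

*Proof.* The process can be generated by a randomized policy that withholds some attempts, while the others succeed with probability exactly $1/s$. Identity (1) holds for this policy. The oracle minimizes each inner sum in (1) on every sample path. ∎

The next proof uses offset symmetrization, as in Liang et al. (2015).

**Lemma 11.** Let $Z_1,\dots,Z_n$ be i.i.d. Consider a countable class of $[0,1]$-valued functions with at most $\Pi$ restrictions to any $2n$ points. With probability at least $1-2\Pi e^{-r/2}$, every $f$ in the class satisfies
$$n\mathbb Ef\le3\sum_if(Z_i)+r,\qquad \sum_if(Z_i)\le3n\mathbb Ef+r .$$

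*Proof.* Let $Z_i'$ be an independent sample. By Jensen's and Markov's inequalities, it suffices to show that
$$\mathbb E\sup_f\exp\Big(\tfrac12\sum_i(f(Z_i')-3f(Z_i))\Big)\le\Pi .$$
Swap each pair $Z_i,Z_i'$ at random and bound the supremum by a sum over restrictions. A pair with values $a,b\in[0,1]$ contributes the factor
$$e^{-(a+b)/2}\cosh(a-b)\le e^{((a-b)^2-(a+b))/2}\le1 .\qquad∎$$

**Lemma 12.** Let $B_l$, $l\in\mathbb Z$, be i.i.d. nonnegative integers with mean $b<1$ and finite variance. The stationary residual work $W_i=\sup_{j\le i}\sum_{l=j}^{i-1}(B_l-1)$ has mean $\mathbb E[B(B-1)]/(2(1-b))$, and it dominates the residual work of a queue started empty. For every integer $h\ge0$,
$$\sum_{i<t}\mathbb P\Big(W_i+h+\sum_{l=i+1}^{j'}(B_l-1)\ge1\text{ for all }j'\in[i,t-1]\Big)\le\frac h{1-b}+\frac{\mathbb EB^2}{2(1-b)^2}.$$

*Proof.* The mean is the classical Pollaczek–Khinchine formula for $W_{i+1}=(W_i+B_i-1)^+$. An empty start only restricts the range of $j$ in the supremum.

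Let $N$ be the time at which a walk with steps $B-1$, started from $W_0+h$, first hits zero. The $i$-th probability is $\mathbb P(N>t-1-i)$. Their sum is at most $\mathbb EN$, which equals $(\mathbb EW_0+h)/(1-b)$ by Wald's identity. ∎

**Lemma 13 (Freedman, 1975; Boucheron et al., 2013, Theorem 2.10).**

1. For martingale differences bounded by $b$ in absolute value, the probability that some partial sum has absolute value at least $r$, while its conditional variances sum to at most $V$, is at most $2\exp(-r^2/(2V+2br))$.
2. In particular, adapted variables in $[0,b]$ whose conditional means sum to at most $a$ have sum at least $2a$ with probability at most $2e^{-a/(4b)}$.
3. If $Y_i\ge0$ are independent and $\sum_i\mathbb EY_i^n\le n!\,Vb^{n-2}/2$ for all $n\ge2$, then $\mathbb P(\sum_i(Y_i-\mathbb EY_i)\ge r)\le\exp(-r^2/(2V+2br))$.
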